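# On optimal feedback damping of neutral-type control systems: synthesis for proportional delays on a temporal tree and a counterexample with smooth delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the synthesis problem for minimum-energy damping of a linear neutral system with bounded measurable coefficients and one control for each equation. A regulator must be optimal from every position. Its closed loop must be uniquely solvable, with a response that is Lipschitz on bounded sets of square-integrable disturbances. For finitely many delays proportional to time on a finite temporal tree, we prove that a bounded linear regulator of this kind exists if and only if the energy functional is coercive. This includes systems in which a programmed control does not determine the trajectory. For general smooth delays the assertion is false. We construct a scalar equation with one proportional delay and finitely many $C^\infty$ delays arbitrarily close to constants. It is solvable by steps and has a coercive functional, but it has no such regulator, linear or nonlinear. Its Bellman function is not absolutely continuous along the motion $y(t)=t$.

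**Contents**

1. Introduction
2. Statement of the synthesis problem on a tree
3. Construction of the optimal regulator
4. A model problem with a singular value function
5. Absence of an optimal regulator

## 1. Introduction

The problem of bringing a system with aftereffect to rest at the least cost in energy goes back to N. N. Krasovskii [1]. A. L. Skubachevskii [2] treated equations of neutral type by reducing the problem to a boundary value problem with generalized solutions. S. A. Buterin [3, 4] carried this theory over to temporal trees with global delay. The branches of such a tree represent scenarios, and the energy is averaged with their probabilities.

For the neutral pantograph equation
$$
y'(t)+ay'(t/q)+by(t)+cy(t/q)=u(t),\qquad t>0,\quad q>1, \tag{1.1}
$$
the damping problem on an interval was solved by L. E. Rossovskii [5] under the condition $|a|\ne q^{-1/2}$. A. P. Lednov studied the retarded case on a tree [6] and the neutral case on a star [7]. In [7], equation (1.1) has constant coefficients $a_j,b_j,c_j$ on the edge $e_j$, and the edges $e_2,\dots,e_m$ follow $e_1$.

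**Theorem 1.1** ([7, Lemma 4.3, Theorems 3.1 and 4.1]). *If $|a_1|\neq q^{-1/2}$ and $|a_2|+\dots+|a_m|>0$, then the energy functional on the star is coercive, and each initial value determines exactly one optimal trajectory.*

These results give a programmed control $u(t)$. For neutral equations with proportional delay, however, the Cauchy problem can have many solutions [8]. If $|a_1|>q^{-1/2}$ in Theorem 1.1, the optimal programmed control generates infinitely many trajectories, and only one of them is damped (Remark 3.1). To bring the system to rest one therefore needs feedback. This leads to the *synthesis problem*: find one causal law that is optimal from every moment and every history.

Optimal feedback is classical for retarded equations [9] and for autonomous neutral equations with constant delays [10, 11]. Its connection with triangular and spectral factorization is also well known [12, 13, 14]. These results suggest that a coercive linear-quadratic problem with finitely many regular delays should always have an optimal regulator. We show that the answer depends on the delays. Throughout, the coefficients are bounded and measurable, and each equation has its own control. An optimal regulator is understood as in Definition 2.1, which requires a well-posed closed loop with a Lipschitz response to bounded sets of disturbances.

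For finitely many proportional delays on a finite tree, a bounded linear optimal regulator exists exactly when the functional is coercive (Theorem 3.1). The delays need not be commensurable, and the open loop need not be well posed. For the system of [7] with $|a_2|+\dots+|a_m|>0$, the condition $|a_1|\ne q^{-1/2}$ is necessary and sufficient. When $|a_1|>q^{-1/2}$, the regulator replaces $a_1$ by $1/(qa_1)$ in the limit $t\to0$ (Theorem 3.2).

Our main result is that coercivity no longer suffices when a proportional delay is combined with smooth, nearly constant delays (Theorem 5.1). In our example every position has a unique optimal continuation, but no optimal regulator exists. Along the nonoptimal motion $y(t)=t$, the Bellman function is continuous and satisfies the optimality relation $dV/dt+u^2=0$ almost everywhere on $[1,2]$. The whole loss of optimality on this interval occurs on a set of times of measure zero.

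The positive part uses the factorization method of Gohberg and Krein [15] in an algebra of Wiener type; for such algebras see [16]. The negative part is inspired by Larson's theorem [17] that a positive definite operator may have no triangular factorization along a continuous chain. By Bessonov's theorem [18], this cannot happen for scalar Wiener–Hopf operators. Our task is to produce the obstruction within a single equation with finitely many smooth delays. The use of singular product measures follows Kakutani [19].

Section 2 states the problem, and Section 3 treats proportional delays. Section 4 constructs a model quadratic problem, which is realized by a neutral equation in the last section.

## 2. Statement of the synthesis problem on a tree

Let $\Gamma$ be a rooted metric tree with edges $e_1,\dots,e_m$, of which only $e_1$ meets the root $0$. Edges without successors are infinite rays, so $m=1$ gives the half-line. The distance $|x|$ from the root is the time at the point $x$. We write $[0,x]$ for the path from the root to $x$, and $\Gamma_x$ for the set of points strictly following $x$. Inside each ray we fix a *terminal point*. Let $\widetilde\Gamma$ be the set of points strictly preceding some terminal point.

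Consider the system
$$
\ell y(x):=y'(x)+\sum_{k=1}^Na_k(x)y'(\theta_kx)+b(x)y(x)+\sum_{k=1}^Nc_k(x)y(\theta_kx)=u(x), \tag{2.1}
$$
where $y,u$ take values in $\mathbb R^n$ and the coefficients are bounded measurable matrices. Here $\theta_kx$ is the point of $[0,x]$ with time $\theta_k(|x|)$. The functions $\theta_k$ are of class $C^1$, with $\inf\theta_k'>0$ and $\theta_k(t)<t$ for $t>0$. The coefficients $a_k,c_k$ vanish wherever $\theta_k<0$. For proportional delays, $\theta_k(t)=t/q_k$ with $q_k>1$, and we write $\theta_kx=x/q_k$.

Put $H=L_2(\widetilde\Gamma;\mathbb R^n)$. The space $\mathcal Y$ of damped trajectories consists of the continuous functions on $\Gamma$ that are absolutely continuous on the edges, vanish outside $\widetilde\Gamma$, and have $y'\in H$. Its norm is $\|y'\|$. Set
$$
\mathcal W=\{w\in\mathcal Y:\ w(0)=0\},\qquad \mathcal W_x=\{w\in\mathcal W:\ w=0\text{ outside }\Gamma_x\},
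$$
$$
B(y,w)=\int_\Gamma\alpha\,\langle\ell y,\ell w\rangle\,dx,\qquad \mathcal J(y)=B(y,y).
$$
The measurable weight $\alpha>0$ and its reciprocal are bounded on bounded sets. For instance, $\alpha$ may be the probability of reaching a given edge. The functional is *coercive* if
$$
\mathcal J(w)\ge c_*\|w'\|^2\quad\text{for all }w\in\mathcal W, \tag{2.2}
$$
with some $c_*>0$.

**Example 2.1.** Let $\Gamma$ be a star, $n=N=1$, $\theta_1x=x/q$, and let the coefficients and $\alpha$ be constant on each edge. This is the problem of [7], with time counted from the root. We denote the length of $e_1$ by $T_1$, and the coefficients on $e_j$ by $a_j,b_j,c_j,\alpha_j$.

A trajectory $y\in\mathcal Y$ is *optimal after* $x$ if it minimizes $\mathcal J$ on $y+\mathcal W_x$. Equivalently, $B(y,w)=0$ for all $w\in\mathcal W_x$.

A *regulator* is a map $K:\mathcal Y\to H$, possibly nonlinear, that is causal: for $x\in\widetilde\Gamma$, the restriction of $Ky$ to $[0,x]$ depends only on that of $y$. Every $W_2^1$ function on such a path extends to an element of $\mathcal Y$. Hence the closed loop with a disturbance $f\in H$,
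$$
\ell y=Ky+f,\qquad y(0)=y_0, \tag{2.3}
$$
makes sense on each of these paths without any terminal condition. After a terminal point, the control only cancels the delayed terms.

**Definition 2.1.** A regulator is *optimal* if the following conditions hold.

- **(R1)** For all $y_0\in\mathbb R^n$ and $f\in H$, problem (2.3) has exactly one $W_2^1$ solution on each path $[0,x]$, $x\in\widetilde\Gamma$. These solutions form an element $y\in\mathcal Y$.
- **(R2)** For each $y_0$, the map $f\mapsto y$ from $H$ to $\mathcal Y$ is Lipschitz on bounded sets.
- **(R3)** If $f=0$ on $\Gamma_x$, then $y$ is optimal after $x$.

Every history is produced by a suitable $f$, so (R3) means optimality from every position.

## 3. Construction of the optimal regulator

In this section the delays are proportional, and $G$ is the multiplicative group generated by $q_1,\dots,q_N$. We embed $L_2(\Gamma;\mathbb R^n)$ in $L_2((0,\infty);\mathbb R^{nm})$ by listing the restrictions to the edges as functions of time. Operators on subspaces are extended by zero. The operators $D_gv(t)=g^{-1/2}v(t/g)$ are unitary.

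Let $\mathfrak B$ consist of the operators $Z=Z^0+Z^1$, where $Z^1$ is Hilbert–Schmidt and
$$
Z^0=\sum_{g\in G}d_g(t)D_g,\qquad |Z|:=\sum_{g}\|d_g\|_\infty+\|Z^1\|_{HS}<\infty .
$$
We call $Z^0$ the *principal part* of $Z$.

In the complexified space put $U_\xi v=t^{i\xi}v$, so that $U_\xi D_gU_\xi^{-1}=g^{i\xi}D_g$. Choose $\xi_\nu\to\infty$ with $q_k^{i\xi_\nu}\to1$ for all $k$. Since $U_{\xi_\nu}^{-1}\to0$ weakly, we have $U_{\xi_\nu}ZU_{\xi_\nu}^{-1}\to Z^0$ strongly. Thus $Z$ determines $Z^0$, and $Z\ge cI$ implies $Z^0\ge cI$. The space $\mathfrak B$ is a Banach algebra closed under adjoints, and $Z\mapsto Z^0$ is a homomorphism. Taking the mean over $\xi\in\mathbb R$ of $g^{-i\xi}U_\xi Z^0U_\xi^{-1}$ gives
$$
\|d_g\|_\infty\le\|Z^0\|. \tag{3.1}
$$

**Lemma 3.1.** *If $Z\in\mathfrak B$ is self-adjoint, $Z\ge cI$ with $c>0$, and $Z^0$ is a finite sum, then $Z^{-1}\in\mathfrak B$.*

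*Proof.* The operator $T=I-Z^0/\|Z^0\|$ has norm less than one. Since $G$ is commutative, $T^k$ has $O(k^N)$ nonzero coefficients. By (3.1), $|T^k|=O(k^N\|T\|^k)$. Hence the Neumann series for $(Z^0)^{-1}$ converges in $\mathfrak B$. The difference $Z^{-1}-(Z^0)^{-1}=-Z^{-1}Z^1(Z^0)^{-1}$ is Hilbert–Schmidt. ∎

A function $y\in\mathcal Y$ is recovered from $y'$ by an integral operator with bounded kernel. Therefore $B(y,w)=(Ay',w')$, where $A=A^*\in\mathfrak B$ has a finite principal part.

A *segment* is an interval $\Delta=(x,x')$ of an edge with $x\ne0$ and $x'\in\widetilde\Gamma$. Let $\mathcal W_\Delta$ consist of the functions in $\mathcal W$ that vanish outside $(x,x']\cup\Gamma_{x'}$. Given $h\in L_2(\Delta)$, define $w\in\mathcal W_\Delta$ by $w'=h$ on $\Delta$ and $w=\varphi\int_\Delta h$ on $\Gamma_{x'}$. Here $\varphi$ is a fixed scalar Lipschitz function equal to $1$ at $x'$ and to $0$ outside $\widetilde\Gamma$. Put $E_\Delta h=w'$. This operator differs from extension by zero by an operator of finite rank. We choose the functions $\varphi$ so that
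$$
\|E_\Delta\|\to1\quad\text{as $\Delta$ shrinks to a point of }\widetilde\Gamma. \tag{3.2}
$$

Assume (2.2). For $\mathcal V=\mathcal W_x$ or $\mathcal V=\mathcal W_\Delta$, let $\Pi$ be the orthogonal projection onto $\{w':w\in\mathcal V\}$. It differs from multiplication by an indicator by an operator of finite rank. Lemma 3.1 gives
$$
R:=(\Pi A\Pi+I-\Pi)^{-1}\Pi\in\mathfrak B .
$$
We denote this operator by $R_x$ or $R_\Delta$. The function $w\in\mathcal V$ with $w'=Rh$ satisfies $B(w,\tilde w)=(h,\tilde w')$ for all $\tilde w\in\mathcal V$. In particular, the $B$-orthogonal projection of $y\in\mathcal Y$ onto $\mathcal V$ has derivative $RAy'$.

Let $\mathcal H_\Delta$ be the $B$-orthogonal complement of $\mathcal W_{x'}$ in $\mathcal W_\Delta$. Define a self-adjoint operator in $L_2(\Delta)$ by
$$
(S_\Delta h,h)=\min\{\mathcal J(w):\ w\in\mathcal W_\Delta,\ w'=h\text{ on }\Delta\}.
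$$
The minimizer lies in $\mathcal H_\Delta$ and has derivative $(I-R_{x'}A)E_\Delta h$. Thus $w\mapsto w'|_\Delta$ is an isomorphism of $\mathcal H_\Delta$ onto $L_2(\Delta)$. Writing $\chi$ for indicators, we have
$$
S_\Delta=E_\Delta^*A(I-R_{x'}A)E_\Delta,\qquad S_\Delta^{-1}=\chi_\Delta R_\Delta\chi_\Delta,\qquad c_*I\le S_\Delta\le\|A\|\,\|E_\Delta\|^2I. \tag{3.3}
$$
For the second formula, note that for $h\in L_2(\Delta)$ the function $w$ with $w'=R_\Delta h$ lies in $\mathcal H_\Delta$ and satisfies $S_\Delta(w'|_\Delta)=h$.

The operators of $\mathfrak B$ acting in $L_2(\Delta)$ split into the direct sum $\mathfrak B_-\oplus\mathfrak B_0\oplus\mathfrak B_+$ of three subalgebras. Here $\mathfrak B_0$ consists of multiplications. An element of $\mathfrak B_+$ contains only dilations with $g>1$ and a causal Volterra kernel, and $\mathfrak B_-=\mathfrak B_+^*$. The projections $[\,\cdot\,]_\pm$ are contractive.

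**Lemma 3.2.** *Under (2.2), $\widetilde\Gamma$ can be divided into segments, accumulating only at the root and the terminal points, on each of which*
$$
S_\Delta=(I+X_\Delta)^*W_\Delta(I+X_\Delta),\qquad X_\Delta\in\mathfrak B_+,\quad |X_\Delta|\le\tfrac12,\quad W_\Delta\in\mathfrak B_0,
$$
*and $\frac49c_*I\le W_\Delta\le8\|A\|I$.*

*Proof.* Fix $z\in\widetilde\Gamma\setminus\{0\}$ and a segment $\Delta_1$ ending at $z$. If $\Delta\subset\Delta_1$ also ends at $z$, then $S_\Delta=\chi_\Delta S_{\Delta_1}\chi_\Delta$. Write this as $d+Z_\Delta$, where $d$ is the coefficient of $D_1$. For each $g\ne1$, the operator $\chi_\Delta D_g\chi_\Delta$ vanishes when $\Delta$ is short. By dominated convergence, $|Z_\Delta|\to0$ as $\Delta$ shrinks. In particular, $d\ge c_*I/2$ on short segments.

For short $\Delta$, the contraction principle gives a solution $T\in\mathfrak B_+$ of
$$
T=-d^{-1}[Z_\Delta(I+T)]_+,
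$$
and $|T|\to0$. Then $S_\Delta(I+T)\in\mathfrak B_-\oplus\mathfrak B_0$. The self-adjoint operator $W_\Delta=(I+T)^*S_\Delta(I+T)$ lies in the same subalgebra, hence in $\mathfrak B_0$. Take $X_\Delta=(I+T)^{-1}-I$.

If $\Delta\subset\Delta_1$ both start at $z$, then (3.3) gives $S_\Delta^{-1}=\chi_\Delta S_{\Delta_1}^{-1}\chi_\Delta$. The same argument with the signs interchanged gives a small $T\in\mathfrak B_-$ with $(I+T)^*S_\Delta^{-1}(I+T)\in\mathfrak B_0$. Take $X_\Delta=T^*$.

By (3.2) and (3.3), $c_*I\le S_\Delta\le2\|A\|I$ for short segments, which gives the bounds on $W_\Delta$. Thus all sufficiently short segments with an endpoint at $z$ are suitable. By compactness (Cousin's lemma), every segment is divided into finitely many suitable ones. ∎

**Theorem 3.1.** *Let all delays in (2.1) be proportional to time. A bounded linear optimal regulator exists if and only if (2.2) holds. In that case one can take $K=\ell-F$, where*
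$$
Fy(z)=y'(z)+\sum_{g\in G,\ g>1}k_g(z)y'(z/g)+\int_{[0,z]}k(z,\zeta)y'(\zeta)\,d\zeta+k_0(z)y(0). \tag{3.4}
$$
*For $z$ in any segment, $\sum g^{1/2}\|k_g\|_\infty<\infty$, and $k,k_0$ are square-integrable. There is a bounded, uniformly positive matrix function $W$ such that*
$$
\mathcal J(y)=\mathcal J(y^*)+\int_{\widetilde\Gamma}\langle WFy,Fy\rangle\,dx\qquad\text{for all }y\in\mathcal Y, \tag{3.5}
$$
*where $y^*$ is the optimal trajectory with $y^*(0)=y(0)$.*

*Proof.* Assume (2.2) and take the partition of Lemma 3.2. Functions supported on disjoint subtrees are $B$-orthogonal, because their images under $\ell$ have disjoint supports. Hence $\mathcal W_{x'}$ is the orthogonal sum of the spaces $\mathcal W_{\Delta'}$ over the segments starting at $x'$. The union of the $\mathcal W_\Delta$ is dense in $\mathcal W$, and these spaces decrease to $\{0\}$ at each terminal point. It follows that $\mathcal W=\bigoplus_\Delta\mathcal H_\Delta$. So every $y\in\mathcal Y$ has an expansion
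$$
y=y^*+\sum_\Delta y_\Delta,\qquad y_\Delta\in\mathcal H_\Delta,\qquad \mathcal J(y)=\mathcal J(y^*)+\sum_\Delta\mathcal J(y_\Delta).
$$
On $\Delta$ put $Fy=(I+X_\Delta)(y_\Delta'|_\Delta)$ and $W=W_\Delta$. Then (3.5) holds, and $y\mapsto(y(0),Fy)$ is an isomorphism of $\mathcal Y$ onto $\mathbb R^n\oplus H$.

We check causality. Let $\Delta=(x,x')$. Choose $\hat y\in\mathcal Y$ equal to $y$ on $[0,x]$ and, off this path, depending linearly on the values of $y$ at $x$ and at the vertices of the path. The difference $y-\hat y$ is the sum of an element of $\mathcal W_\Delta$ and of functions supported on other subtrees. Its projection onto $\mathcal W_\Delta$ therefore equals $y-\hat y$ on $\Delta$. Hence
$$
y_\Delta'=y'-(I-R_\Delta A)\hat y'\quad\text{on }\Delta. \tag{3.6}
$$
Here $\hat y'$ is $\chi_{[0,x]}y'$ plus a finite-rank expression in $y(0)$ and $\chi_{[0,x]}y'$. Since $R_\Delta A\in\mathfrak B$ and $X_\Delta\in\mathfrak B_+$, we obtain (3.4).

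The closed loop is $Fy=f$, $y(0)=y_0$. The isomorphism gives existence and (R2). For uniqueness on a path, let $y\in\mathcal W$ and $Fy=0$ on $[0,z]$. Since $(I+X_\Delta)^{-1}\in I+\mathfrak B_+$, we have $y_\Delta'=0$ on $\Delta\cap[0,z]$. Thus $y_\Delta=0$ if $\Delta\subset[0,z]$, and all the other $y_\Delta$ vanish on $[0,z]$. This proves (R1).

If $w\in\mathcal W_x$, then $Fw=0$ outside $\Gamma_x$. When $f=0$ on $\Gamma_x$, polarization of (3.5) gives $B(y,w)=(Wf,Fw)=0$. This is (R3).

Conversely, let $K$ be a bounded linear optimal regulator. By (R1), $F=\ell-K$ is an isomorphism of $\mathcal W$ onto $H$. Divide $\widetilde\Gamma$ into segments so short that $\|E_\Delta\|\le2$, $|\Delta|\,\|b\|_\infty\le1/2$, and all delayed arguments of points of $\Delta$ precede $\Delta$.

For $w\in\mathcal W$ put $w_\Delta=F^{-1}(\chi_\Delta Fw)$. By uniqueness in (R1), $w_\Delta\in\mathcal W_\Delta$. By (R3), it is $B$-orthogonal to $\mathcal W_{x'}$. Hence $\mathcal J(w)=\sum\mathcal J(w_\Delta)$. To compute $Fw_\Delta$ on $\Delta$, causality allows us to replace $w_\Delta'$ by $E_\Delta(w_\Delta'|_\Delta)$. Therefore
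$$
\|Fw\|_{L_2(\Delta)}\le2\|F\|\,\|w_\Delta'\|_{L_2(\Delta)}\le4\|F\|\,\|\ell w_\Delta\|_{L_2(\Delta)} .
$$
Squaring and summing gives $\|Fw\|^2\le C\mathcal J(w)$, which implies (2.2). ∎

In Example 2.1 the principal part of the regulator is explicit. Define $P$ on $\widetilde\Gamma\setminus\{0\}$ by the backward recursion
$$
P(z)=q\sum_{\zeta:\ \zeta/q=z}a(\zeta)^2\beta(\zeta),\qquad \beta=\frac{\alpha P}{\alpha+P}\ \text{ on }\widetilde\Gamma,\qquad \beta=\alpha\ \text{ outside }\widetilde\Gamma .
$$
At each point this recursion ends after finitely many steps.

**Theorem 3.2.** *In Example 2.1 let $|a_2|+\dots+|a_m|>0$. A bounded linear optimal regulator exists if and only if $|a_1|\ne q^{-1/2}$. It can be chosen so that the sum in (3.4) is the single term $\hat a(z)y'(z/q)$, where $\hat a=\alpha a/(\alpha+P)$. Moreover,*
$$
\lim_{t\to0}\hat a(t)=\begin{cases}a_1,&|a_1|<q^{-1/2},\\ 1/(qa_1),&|a_1|>q^{-1/2}.\end{cases}
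$$

*Proof.* Sufficiency follows from Theorems 1.1 and 3.1.

Let $\varkappa:=a_1\sqrt q=\pm1$. Condition (2.2) would imply $A^0\ge c_*I$ on $H$, by passing to principal parts. Take a unit vector $\varphi$ supported in $(T_1/q,T_1)$, and put $v=\sum_{k=1}^\nu(-\varkappa)^kD_q^{-k}\varphi$. Then $\|v\|^2=\nu$, while the sum $v+\varkappa D_qv$ telescopes and $(A^0v,v)=2\alpha_1$. So (2.2) fails, which proves necessity.

In Lemma 3.2 choose the segments with $|x'|<q|x|$. Then $X_\Delta^0=0$. By (3.6), the principal part of $F$ sends $v=y'$ to $v-\tilde v$ on $\Delta$, where $\tilde v=(I-R_\Delta^0A^0)\chi_{[0,x]}v$. This $\tilde v$ minimizes $\int\alpha(\tilde v+a\tilde v_-)^2$ over the subtree beginning with $\Delta$, for the given history and with $\tilde v=0$ outside $\widetilde\Gamma$. Here $\tilde v_-(z)=\tilde v(z/q)$. On $\widetilde\Gamma$ we have
$$
\alpha(\tilde v+a\tilde v_-)^2+P\tilde v^2=(\alpha+P)(\tilde v+\hat a\tilde v_-)^2+\beta a^2\tilde v_-^2 .
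$$
Outside $\widetilde\Gamma$ the integrand equals $\beta a^2\tilde v_-^2$. By the definition of $P$, the integrals of $P\tilde v^2$ and $\beta a^2\tilde v_-^2$ over the subtree differ by a quantity depending only on the history. Hence $\tilde v(z)=-\hat a(z)v(z/q)$ on $\Delta$, as required.

On $(T_1/q,T_1)$ the function $P$ takes finitely many values, all positive. For $t<T_1$,
$$
P(t/q)=\frac{qa_1^2\alpha_1P(t)}{\alpha_1+P(t)}.
$$
The iterates of this map converge to $\alpha_1\max\{qa_1^2-1,0\}$, which gives the limit. ∎

**Remark 3.1.** Under the hypotheses of Theorem 1.1, let $|\varkappa|>1$. In $L_2(0,T_1)$, $D_q$ acts as a backward shift of infinite multiplicity, so $I+\varkappa D_q$ is surjective with infinite-dimensional kernel. The lower-order terms are compact and preserve the semi-Fredholm index. Thus the optimal programmed control generates an infinite-dimensional family of trajectories with the same initial value. By (2.2), only one of them is damped.

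**Remark 3.2.** Theorem 3.1 also covers constant delays $h_k$, commensurable or not. The substitution $\tau=e^t$ makes them proportional, with $q_k=e^{h_k}$ and weight $\alpha\tau$. One then adjoins the interval $0<\tau<1$ with the equation $y'=u$, so that a $W_2^1$ initial function becomes part of the history.

## 4. A model problem with a singular value function

We index vectors in $(\mathbb C^6)^{\otimes p}$ by strings of $p$ digits $0,\dots,5$, ordered lexicographically. Norms and means refer to the uniform probability measure, and $\mathbf 1$ is the vector of ones. Through base-6 expansions, a matrix on this space acts in $L_2(0,1)$ on any prescribed group of $p$ digits.

Let $\pi_k$, $k=0,\dots,5$, be the projections in $\mathbb C^6$ with entries $\frac16e^{i\pi k(j-j')/3}$. Put
$$
\pi_L=\pi_0,\qquad \pi_R=\pi_2+\pi_3+\pi_4,\qquad \sigma=\pi_1-\pi_5,\qquad Y=I_3\otimes\begin{pmatrix}0&-i\\ i&0\end{pmatrix}.
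$$
The matrices $\pi_L,\pi_R$ are real, while $\sigma,Y$ are purely imaginary. Define matrices $M_r$ on $2^r-1$ digits by $M_0=0$ and
$$
M_{r+1}=M_r\otimes\pi_L\otimes I+I\otimes\sigma\otimes I+I\otimes\pi_R\otimes M_r . \tag{4.1}
$$
By induction, $M_r$ is Hermitian and purely imaginary, $\|M_r\|\le1$, and $M_r\mathbf 1=0$. It is also *circulant*, meaning that it commutes with the cyclic shift of each digit. Put
$$
\varepsilon_r=\frac{\sqrt3\,\pi}{4\big((3/2)^r-1\big)} .
$$
For large $r$, let $I+\varepsilon_rM_r\otimes Y=\Lambda_r\Lambda_r^*$ be the Cholesky factorization, with $\Lambda_r$ lower triangular.

**Lemma 4.1.** *The function $|\Lambda_r^{-1}\mathbf 1|^2$ is a probability density. Under this density, the probability that the last digit is odd tends to $1$ as $r\to\infty$.*

*Proof.* The first assertion follows from $(I+\varepsilon_rM_r\otimes Y)\mathbf 1=\mathbf 1$.

Let $M_r^<$ be the strictly lower triangular part of $M_r$, and write $M_r^<\mathbf 1=i\psi_r$, with $\psi_r$ real. The diagonal entries of $M_r$ are $0$, and those of $\pi_R$ are $1/2$. Using $M_r\mathbf 1=0$ and $\pi_L\mathbf 1=\mathbf 1$, we get from (4.1)
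$$
\psi_{r+1}(s,j,s')=\psi_r(s)+\frac13\sum_{k=1}^j\sin\frac{\pi k}3+\frac12\psi_r(s').
$$
The three summands are independent, and the middle one has mean $\sqrt3/6$. So $\psi_r$ has mean $((3/2)^r-1)/\sqrt3$ and variance $O((5/4)^r)$. Consequently,
$$
\|\varepsilon_r\psi_r-\pi/4\|\to0. \tag{4.2}
$$

For complex $|\lambda|\le1/2$ write $I+\lambda M_r=L(\lambda)D(\lambda)U(\lambda)$. Here $D$ is diagonal, and $L,U$ are lower and upper triangular with unit diagonals. Every Schur complement $Z$ formed in a leading principal submatrix of $I+\lambda M_r$ satisfies
$$
\|Z-I\|\le|\lambda|+\frac{|\lambda|^2}{1-|\lambda|}\le2|\lambda|. \tag{4.3}
$$

We perform the elimination one digit at a time. Regard a circulant $Z$ satisfying (4.3) as a $6\times6$ matrix in its first digit. Its entries are commuting circulants in the other digits. Block elimination gives $Z=L_Z\operatorname{diag}(Z_0,\dots,Z_5)U_Z$, again with circulant entries. Since $\mathbf 1$ is an eigenvector of every circulant, $L_Z^{-1}\mathbf 1=\xi\otimes\mathbf 1$. The vector $\xi\in\mathbb C^6$ comes from the same elimination for a numerical $6\times6$ matrix within $2|\lambda|$ of $I$. Hence there is an absolute constant $\lambda_0\in(0,1/2)$ such that $|\xi_j-1|\le1/2$ for $|\lambda|\le\lambda_0$.

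We repeat this step for each $Z_j$. All matrices that arise are Schur complements in leading principal submatrices of the original matrix, so (4.3) holds at every step. Each entry of $L(\lambda)^{-1}\mathbf 1$ is therefore a product of $2^r-1$ analytic factors, each within $1/2$ of $1$. Its logarithm is analytic and bounded by $2^r$ for $|\lambda|\le\lambda_0$. Since $L(\lambda)=I+\lambda M_r^<+O(\lambda^2)$, Cauchy's estimates give
$$
L(\lambda)^{-1}\mathbf 1=\exp\big(-i\lambda\psi_r+O(2^r|\lambda|^2)\big),\qquad|\lambda|\le\lambda_0/2,
$$
entrywise and with an absolute constant. Now $2^r\varepsilon_r^2=O((8/9)^r)$. Together with (4.2), this yields
$$
\|L(\pm\varepsilon_r)^{-1}\mathbf 1-e^{\mp i\pi/4}\mathbf 1\|\to0. \tag{4.4}
$$

Put $Y_\pm=(I\pm Y)/2$. Then $I+\varepsilon_rM_r\otimes Y=\widetilde L\widetilde D\widetilde L^*$, where
$$
\widetilde L=\sum_\pm L(\pm\varepsilon_r)\otimes Y_\pm,\qquad \widetilde D=\sum_\pm D(\pm\varepsilon_r)\otimes Y_\pm .
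$$
The matrix $\widetilde L$ is lower triangular with unit diagonal. By (4.3), $\widetilde D$ consists of $6\times6$ diagonal blocks within $2\varepsilon_r$ of $I$. Its Cholesky factor is thus $I+O(\varepsilon_r)$, and $\Lambda_r^{-1}=(I+O(\varepsilon_r))\widetilde L^{-1}$. By (4.4),
$$
\|\Lambda_r^{-1}\mathbf 1-\mathbf 1\otimes e^{-i\pi Y/4}\mathbf 1\|\to0.
$$
Finally, $e^{-i\pi Y/4}\mathbf 1=\sqrt2\,(0,1,0,1,0,1)$. ∎

Since $2/3<0.81$, we can choose $r_1<r_2<\dots$ successively so that, with $n_k=r_1+\dots+r_k$ and $n_0=0$,
$$
60\,\varepsilon_{r_k}\le0.81^{\,n_k}, \tag{4.5}
$$
and the probability in Lemma 4.1 for $r=r_k$ is at least $1-2^{-k}$.

Fix a positive integer $p_0$. Choose successive groups of $2^{r_k}$ consecutive digits, separated by unused digits, with the $k$th group beyond position $p_0+n_k^2$. Let $Z_k$ be $M_{r_k}\otimes Y$ acting on the $k$th group. The product
$$
S=\prod_{k=1}^\infty(I+\varepsilon_{r_k}Z_k)^{-1}
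$$
converges in norm to a real positive definite operator in $L_2(0,1)$.

**Lemma 4.2.** *The function*
$$
\Phi(s)=\min\{(Sv,v):\ v\in L_2(0,1),\ v=1\text{ on }(0,s)\}
$$
*is continuous and nondecreasing on $[0,1]$. It satisfies $\Phi(0)=0$, $\Phi(1)=1$, and $\Phi'=0$ almost everywhere.*

*Proof.* Monotonicity is clear. Let $p$ be the last position of the $k$th group, and let $s$ be a multiple of $6^{-p}$. Averaging over the digits after $p$ preserves the constraint. It commutes with $S$, because $M_r\mathbf 1=0$. So the minimum is attained at a function of the first $p$ digits.

On such functions $(Sv,v)=\|\Lambda^{-1}v\|^2$, where $\Lambda$ is the tensor product of $\Lambda_{r_1},\dots,\Lambda_{r_k}$ and of identities on the unused digits. This matrix is lower triangular. Hence $\Phi(s)=\int_0^s|\Lambda^{-1}\mathbf 1|^2$.

Let $\mu$ be the law of a random number whose groups have the densities $|\Lambda_{r_k}^{-1}\mathbf 1|^2$ and whose unused digits are uniform, all independently. Infinitely many digits are uniform, so $\mu$ has no atoms. We have shown that $\Phi(s)=\mu(0,s)$ on a dense set, and by monotonicity this holds everywhere.

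By the Borel–Cantelli lemma, $\mu$-almost surely all but finitely many groups end in an odd digit. The set of such numbers has Lebesgue measure zero. Thus $\mu$ is singular. ∎

We now obtain $S$ by minimizing a sum of squares, each of which acts on at most two digits. Let $\omega$ run over the finite words in the letters $2,3,4,5$, including the empty word $\varnothing$. We define projections $p_{\omega,j}$, $j=2,\dots,5$.

Suppose $n_{k-1}\le|\omega|<n_k$. Start with the $2^{r_k}-1$ digits on which $M_{r_k}$ acts, and read the letters of $\omega$ after position $n_{k-1}$. On reading $2$, keep only the digits to the left of the middle one. On reading $3$, keep only those to the right. If no other letter occurs, set
$$
p_{\omega,2}=\pi_L\otimes I,\quad p_{\omega,3}=\pi_R\otimes I,\quad p_{\omega,4}=\tfrac12(\sigma^2\otimes I+\sigma\otimes Y),\quad p_{\omega,5}=\tfrac12(\sigma^2\otimes I-\sigma\otimes Y).
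$$
The first factor acts on the middle remaining digit, and the second on the last digit of the $k$th group. If $4$ or $5$ occurs, set $p_{\omega,2}=I$ and let the other three be zero.

All these operators are commuting real orthogonal projections, and $\sum_jp_{\omega,j}=I$. Put $\Pi_\varnothing=I$ and $\Pi_{\omega j}=\Pi_\omega p_{\omega,j}$. By (4.1),
$$
Z_k\Pi_\omega=\beta_k(\omega)\Pi_\omega\qquad\text{for }|\omega|\ge n_k. \tag{4.6}
$$
Here $\beta_k(\omega)$ is determined by the first letter other than $2,3$ in positions $n_{k-1}+1,\dots,n_k$. It equals $1$ if this letter is $4$, $-1$ if it is $5$, and $0$ if there is none.

**Lemma 4.3.** *Let $s_*=1+\sqrt{541}$. There are numbers $\gamma_\omega\in[1,3]$ with the following property. For each $v_\varnothing\in L_2(0,1)$, the minimum of*
$$
\mathcal Q=\sum_\omega\gamma_\omega\|v_\omega\|^2+270\sum_{\omega,j}\|v_{\omega j}-p_{\omega,j}v_\omega\|^2
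$$
*over the square-summable families $(v_\omega)_{\omega\ne\varnothing}$ in $L_2(0,1)$ is attained and equals $s_*(Sv_\varnothing,v_\varnothing)$.*

*Proof.* Put $\phi(s)=270s/(270+s)$. For $\gamma\in[1,3]$, the map $\gamma+\phi$ sends $[1,30]$ into itself. On this interval $0.81\le\phi'\le(270/271)^2$. Also $s_*=2+\phi(s_*)$.

Work in the closed commutative algebra generated by the $p_{\omega,j}$. For any choice of $\gamma_\omega\in[1,3]$, the contraction principle gives a unique family $I\le S_\omega\le30I$ with
$$
S_\omega=\gamma_\omega I+\sum_jp_{\omega,j}\phi(S_{\omega j}).
$$
Put $C_{\omega j}=270I+S_{\omega j}$. Completing the square gives
$$
270\|v_{\omega j}-p_{\omega,j}v_\omega\|^2+(S_{\omega j}v_{\omega j},v_{\omega j})
=(p_{\omega,j}\phi(S_{\omega j})v_\omega,v_\omega)+\big\|C_{\omega j}^{1/2}\big(v_{\omega j}-270C_{\omega j}^{-1}p_{\omega,j}v_\omega\big)\big\|^2 .
$$
Summing over $\omega$ and $j$, we see that $\mathcal Q$ equals $(S_\varnothing v_\varnothing,v_\varnothing)$ plus the sum of the last terms. These vanish for the family defined by $v_{\omega j}=270C_{\omega j}^{-1}p_{\omega,j}v_\omega$. That family is square-summable, since its norm at each level is at most $270/271$ times its norm at the preceding level.

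It remains to arrange that $S_\varnothing=s_*S$. Put $\gamma_\omega=2$ unless $|\omega|$ is one of $n_1,n_2,\dots$. For $\omega=j_1\dots j_{n_k}$ let
$$
f_k(\omega)=\gamma_\varnothing+\phi\Big(\gamma_{j_1}+\phi\big(\gamma_{j_1j_2}+\dots+\phi(\gamma_\omega+\phi(s_*))\dots\big)\Big),\qquad f_0=s_*.
$$
We choose the $\gamma_\omega$ of level $n_k$ inductively so that
$$
f_k(\omega)=s_*\prod_{l\le k}\big(1+\varepsilon_{r_l}\beta_l(\omega)\big)^{-1}. \tag{4.7}
$$
For $\gamma_\omega=2$, the left side is the value of $f_{k-1}$ at the initial part of $\omega$. This differs from the required value by at most $60\varepsilon_{r_k}$. The derivative of $f_k(\omega)$ in $\gamma_\omega\in[1,3]$ is at least $0.81^{n_k}$. By (4.5), a suitable $\gamma_\omega$ exists.

If all $\gamma_\omega$ beyond level $n_k$ are replaced by $2$, then $S_\varnothing$ becomes $\sum_{|\omega|=n_k}f_k(\omega)\Pi_\omega$. By (4.6) and (4.7), this is $s_*\prod_{l\le k}(I+\varepsilon_{r_l}Z_l)^{-1}$. The replacement changes $S_\varnothing$ by at most $29\,(270/271)^{2n_k}$ in norm. Letting $k\to\infty$ completes the proof. ∎

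## 5. Absence of an optimal regulator

Let $\Gamma$ be the half-line, with terminal point $18$ and $\alpha=1$. The Bellman function along the motion $y(t)=t$ is
$$
V(s)=\min\Big\{\int_s^\infty(\ell y)^2dt:\ y\in\mathcal Y,\ y(t)=t\text{ on }[0,s]\Big\}.
$$

**Theorem 5.1.** *For every $\nu\in\mathbb N$ and $\delta\in(0,1/2]$ there is a scalar equation*
$$
\ell y(t)=y'(t)+a_0(t)y'(t/6)+\sum_{k=1}^{486}a_k(t)y'(t-h_k(t))=u(t),\qquad t>0, \tag{5.1}
$$
*with the following properties. The coefficients are measurable, satisfy $|a_k|\le17$, and vanish outside $(9,63)$. Each $h_k$ is of class $C^\infty$ and lies within $\delta$, in the $C^\nu$ norm, of one of the constants $9,18,\dots,54$. Moreover:*

1. *the Cauchy problem is uniquely solvable by steps, and (2.2) holds with $c_*=1/3$;*
2. *$V$ is continuous on $[1,2]$ and $V'=-1$ almost everywhere there, but $V(2)-V(1)=\sqrt{541}$;*
3. *no regulator, linear or nonlinear, satisfies (R1)–(R3).*

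*Proof.* For $j=2,\dots,5$ put $\tau_j(s)=(9j+s)/6$. These maps send $(0,9)$ onto four disjoint subintervals of $(3,9)$. Define $\tau_\varnothing(s)=s$ and $\tau_{\omega j}=\tau_j\circ\tau_\omega$. Comparing last letters shows that the intervals $\tau_\omega(0,3)$ are pairwise disjoint.

Let $J_\omega=\tau_\omega(1,2)$ and $J=\bigcup J_\omega$. The formula
$$
v_\omega(s)=6^{-|\omega|/2}\,v(\tau_\omega(1+s)),\qquad 0<s<1,
$$
identifies $L_2(J_\omega)$ isometrically with $L_2(0,1)$. Let $P_j$ be the operator in $L_2(J)$ that acts as $p_{\omega,j}$ on each $J_\omega$.

Write $v=y'$ and $t=9j+s$, where $j$ is an integer and $0<s<9$. Define
$$
\ell y(t)=v(t)+\begin{cases}
v(s),& j=1,\\[1mm]
\sqrt{270}\,\big(6^{-1/2}v(t/6)-(P_jv)(s)\big),& 2\le j\le5,\ s\in J,\\[1mm]
\sqrt{\gamma_\omega-1}\;v(s),& j=6,\ s\in J_\omega,\\[1mm]
0&\text{otherwise.}
\end{cases} \tag{5.2}
$$

We first check that (5.2) has the form (5.1). For each $\omega$, the projections $p_{\omega,j}$ act on at most two digits, in positions $l,l'>p_0+|\omega|^2$. Hence $p_{\omega,j}$ is a sum of shifts by
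$$
\delta_{\omega,\rho}=\rho_16^{-l}+\rho_26^{-l'},\qquad \rho\in\{-5,\dots,5\}^2,
$$
multiplied by step functions. These functions are bounded by $1$, since their values are entries of an orthogonal projection. They vanish where a shifted digit would leave $\{0,\dots,5\}$.

Fix $\eta\in C_0^\infty(0,3)$ with $\eta=1$ on $[1,2]$, and put
$$
\eta_\rho(s)=\sum_\omega6^{-|\omega|}\delta_{\omega,\rho}\,\eta(\tau_\omega^{-1}s).
$$
The terms have disjoint supports. The derivative of order $p$ of the term with index $\omega$ is bounded by $C_p\,6^{(p-1)|\omega|-|\omega|^2-p_0}$. So $\eta_\rho\in C^\infty(\mathbb R)$, and its $C^\nu$ norm is less than $\delta$ when $p_0$ is large.

On every $J_\omega$, the map $s\mapsto s+\eta_\rho(s)$ is exactly the required shift. Thus $P_j$ is realized by the $121$ delays $9j-\eta_\rho(t-9j)$. Together with the constant delays $9$ and $54$, this gives $4\cdot121+2=486$ delays. Wherever a coefficient is nonzero, the corresponding delay exceeds $8$ and the delayed argument is positive. The method of steps therefore applies.

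Let $y\in\mathcal Y$, so that $v=0$ for $t>18$. For $t=9j+s$ with $2\le j\le5$ we have $t/6=\tau_j(s)$. Hence (5.2) gives
$$
\mathcal J(y)=\mathcal Q+\int_{(0,9)\setminus J}v^2\,dt+\int_0^9\big(v(t)+v(t+9)\big)^2dt, \tag{5.3}
$$
where $\mathcal Q$ is the form of Lemma 4.3, evaluated at $(v_\omega)$. Since $\gamma_\omega\ge1$ and $\xi^2+(\xi+\zeta)^2\ge(\xi^2+\zeta^2)/3$, assertion 1 follows.

Now let $1\le s\le2$ and $y(t)=t$ on $[0,s]$. Since $J_\varnothing=(1,2)$ and $(0,1)$ does not meet $J$, formula (5.3) and Lemmas 4.2 and 4.3 give $\mathcal J(y)\ge1+s_*\Phi(s-1)$.

This bound is attained. Take the minimizing family on $J$, put $v=1$ on $(0,1)$ and $v=0$ on the rest of $(0,9)$, and set $v(t+9)=-v(t)$ for $0<t<9$. Then $y(18)=y(0)=0$, so $y\in\mathcal Y$. Thus
$$
s+V(s)=1+s_*\Phi(s-1),\qquad 1\le s\le2. \tag{5.4}
$$
Assertion 2 now follows from Lemma 4.2.

Suppose that $K$ satisfies (R1)–(R3). Fix $y\in\mathcal W$ with $y(t)=t$ on $[0,2]$, and put $f=\ell y-Ky\in H$. Let $y^s$ solve (2.3) with $y_0=0$ and the disturbance $\chi_{(0,s)}f$. By uniqueness, $y^s=y$ on $[0,s]$. By (R3), $y^s$ is optimal after $s$. Hence $\mathcal J(y^s)=s+V(s)$ for $1\le s\le2$.

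For $1\le s<s'\le2$ we have $y^{s'}-y^s\in\mathcal W_s$, so $B(y^s,y^{s'}-y^s)=0$. Using (5.4) and (R2), we obtain
$$
s_*\big(\Phi(s'-1)-\Phi(s-1)\big)=\mathcal J(y^{s'})-\mathcal J(y^s)=\mathcal J(y^{s'}-y^s)\le C\int_s^{s'}f^2\,dt,
$$
with $C$ independent of $s$ and $s'$. Therefore $\Phi$ is absolutely continuous. This contradicts Lemma 4.2. ∎

**Remark 5.1.** The coefficients in Theorem 5.1 are discontinuous. This alone does not explain the failure of synthesis: Theorem 3.1 and Remark 3.2 allow the same class of coefficients when the delays are all proportional or all constant. We do not know whether there is a counterexample with continuous coefficients, or one in which the $h_k$ are exactly constant.

## References

1. N. N. Krasovskii, *Theory of Motion Control*, Nauka, Moscow, 1968.
2. A. L. Skubachevskii, *Elliptic Functional Differential Equations and Applications*, Birkhäuser, Basel, 1997.
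3. S. Buterin, On damping a control system with global aftereffect on quantum graphs: Stochastic interpretation, *Math. Methods Appl. Sci.* **48** (2025), 4310–4331.
4. S. A. Buterin, On damping a control system of arbitrary order with global aftereffect on a tree, *Math. Notes* **115** (2024), 877–896.
5. L. E. Rossovskii, Elliptic functional differential equations with contractions and extensions of independent variables of the unknown function, *J. Math. Sci.* **223** (2017), 351–493.
6. A. Lednov, On damping a delay control system with global contraction on a temporal tree, arXiv:2509.02608.
7. A. P. Lednov, On damping neutral-type control system on a temporal star graph with global time-proportional delay, arXiv:2510.03579.
8. A. Iserles, Y. Liu, On neutral functional-differential equations with proportional delays, *J. Math. Anal. Appl.* **207** (1997), 73–95.
9. H. J. Kushner, D. I. Barnea, On the control of a linear functional-differential equation with quadratic cost, *SIAM J. Control* **8** (1970), 257–272.
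10. K. Ito, T. J. Tarn, A linear quadratic optimal control for neutral systems, *Nonlinear Anal.* **9** (1985), 699–727.
11. A. J. Pritchard, D. Salamon, The linear quadratic control problem for infinite dimensional systems with unbounded input and output operators, *SIAM J. Control Optim.* **25** (1987), 121–144.
12. M. H. Milman, A. Schumitzky, On a class of operators on Hilbert space with applications to factorization and systems theory, *J. Math. Anal. Appl.* **99** (1984), 494–512.
13. O. J. Staffans, Quadratic optimal control of stable well-posed linear systems, *Trans. Amer. Math. Soc.* **349** (1997), 3679–3715.
14. M. Weiss, G. Weiss, Optimal control of stable weakly regular linear systems, *Math. Control Signals Systems* **10** (1997), 287–330.
15. I. C. Gohberg, M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, AMS, Providence, RI, 1970.
16. V. G. Kurbatov, *Functional Differential Operators and Equations*, Kluwer, Dordrecht, 1999.
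17. D. R. Larson, Nest algebras and similarity transformations, *Ann. of Math.* **121** (1985), 409–427.
18. R. V. Bessonov, Wiener–Hopf operators admit triangular factorization, arXiv:1805.08115.
19. S. Kakutani, On equivalence of infinite product measures, *Ann. of Math.* **49** (1948), 214–224.
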